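# A Counting Proof for Domain Adaptation with Multiple Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short and elementary proof of the main theorem of Mansour, Mohri and Rostamizadeh on adaptation with multiple sources. That theorem states that if each of $k$ sources has a hypothesis with loss at most $\epsilon$, then a single distribution weighted combination has loss at most $\epsilon+\delta$ on *every* mixture of the sources. We color each integer weight vector by the source that it serves worst, and find a good vector by one parity count. The proof cites no other result and uses no continuity, compactness or fixed point theorem. It also shows that the rule need not be smoothed and that the loss need not be bounded. For readers who take Brouwer's theorem as given, we include a three-line replacement for the count. Finally, we show that finding the weights is PPAD-hard, which indicates why some step of this kind is to be expected.

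## 1 Introduction

A learner often has accurate predictors for several domains but must predict on a population that blends these domains in unknown proportions. Mansour, Mohri and Rostamizadeh [8] showed that averaging the predictors with constant weights can then fail badly. They proposed to weight the $i$th predictor at a point $x$ in proportion to $z_iD_i(x)$, where $D_i$ is the $i$th source distribution. Their main theorem [8, Theorem 7] asserts that, for a fixed target function, one choice of $z$ is good for all mixtures at once.

The proof in [8] has three steps. The rule is smoothed to make its loss continuous on the simplex. Brouwer's theorem is then applied to a map with a second perturbation, to balance the losses on the sources. Lastly, the average of these losses is bounded. Hoffman et al. [6] extended the theorem to stochastic labels using the same fixed point lemma, and Cortes et al. [3] built on their result. Two recent studies use convex formulations but prove different statements. Cortes et al. [4] apply Kakutani's theorem to a general class of gates for generative models. Zemer et al. [10] give convex programs whose guarantee has a residual term depending on the solution found. The argument of [8] is the simplest earlier proof that we know.

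Our proof rests on one observation. Once the loss is replaced by its convexity bound, multiplying the weights by factors between $1$ and $\rho$ increases it by a factor of at most $\rho$, whatever the distributions and the loss function. Large integer weights are therefore precise enough, and no limit has to be taken. Smoothing, continuity and Brouwer's theorem all drop out of the existence argument. What remains is a lemma on colorings, which we prove in full.

Several ingredients are borrowed. Identity (2) below is the computation behind [8, Theorem 2]. The coloring lemma is a variant of Kuhn's cubical Sperner lemma [7]. Its proof is the classical count of rooms and doors, with a boundary rule like that in Gale's proof of the Hex theorem [5]. Coloring by the worst source parallels the labeling of prices by excess demand in the computation of market equilibria [9]. Our contribution is the direct passage from these to the adaptation theorem.

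Section 2 fixes the notation. The whole proof is in Sections 3, 4.1 and 4.2, and Section 4.3 gives the variant using Brouwer's theorem. Section 5 derives two corollaries and Section 6 proves the hardness result.

## 2 Problem Set-Up

We are given distributions $D_1,\dots,D_k$ on a discrete space $\mathcal X$, hypotheses $h_1,\dots,h_k\colon\mathcal X\to\mathbb R$, and a target function $f\colon\mathcal X\to\mathbb R$. The loss $L$ is non-negative and convex in its first argument. We write $\mathcal L(D,h,f)=\sum_xD(x)L(h(x),f(x))$ and assume that
$$\epsilon_i:=\mathcal L(D_i,h_i,f)\le\epsilon\qquad\text{for all } i\in[1,k].$$

Let $\Delta$ be the probability simplex of $\mathbb R^k$. For a non-negative vector $z$, let $|z|=\sum_iz_i$ and $D_z=\sum_iz_iD_i$. The *distribution weighted combining rule* and its smoothed version are
$$h_z(x)=\sum_{i=1}^k\frac{z_iD_i(x)}{D_z(x)}\,h_i(x),\qquad h_z^\eta(x)=\sum_{i=1}^k\frac{z_iD_i(x)+\eta U(x)/k}{D_z(x)+\eta U(x)}\,h_i(x).$$
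Here $\eta>0$ and $U$ is the uniform distribution, although any fixed distribution would do. For statements about $h_z^\eta$, and only for those, we also use the bound $L(h_i(x),f(x))\le M$. All of these assumptions are made in [8].

Points at which every $D_i$ vanishes contribute to no loss under a mixture, so we omit them from all sums. Then $D_z(x)>0$ whenever $z$ is *positive*, that is, whenever all $z_i>0$. Since $\mathcal L(D_\lambda,h,f)=\sum_j\lambda_j\mathcal L(D_j,h,f)$, a bound that holds on each source holds on every mixture $D_\lambda$, $\lambda\in\Delta$.

## 3 Randomized Combining Rule

For positive $z$, consider the rule that follows $h_i$ at $x$ with probability $z_iD_i(x)/D_z(x)$. Its expected losses at the point $x$ and on the source $j$ are
$$g_z(x)=\frac{\sum_iz_iD_i(x)L(h_i(x),f(x))}{D_z(x)},\qquad R_j(z)=\sum_xD_j(x)g_z(x).$$
Both are non-negative and are unchanged when $z$ is rescaled. We need three facts. First, by the convexity of $L$,
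$$\mathcal L(D_j,h_z,f)\le R_j(z).\tag{1}$$
Second, weighting the sources by $z$ cancels the denominator:
$$\sum_jz_jR_j(z)=\sum_xD_z(x)g_z(x)=\sum_iz_i\epsilon_i\le\epsilon|z|.\tag{2}$$
Third, if $v$ is positive and $v\le z\le\rho v$ coordinatewise, then
$$R_j(z)\le\rho R_j(v).\tag{3}$$
Indeed, in passing from $v$ to $z$, the numerator of $g$ grows by a factor of at most $\rho$ and its denominator does not decrease.

## 4 Existence of a Good Weight Vector

By (2), every weight vector serves *some* source well. We will find two neighboring vectors such that a source served well by the first is the source served *worst* by the second. By (3), the second vector then serves all sources well.

### 4.1 Colorings of the lattice

Fix an integer $N\ge1$ and let $G=\{N,N+1,\dots\}^k$. A coloring of $G$ with colors $1,\dots,k$ obeys the *boundary rule* if every point having a coordinate equal to $N$ is colored by the index of its first such coordinate.

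**Lemma 1.** *If a coloring obeys the boundary rule, then for infinitely many $v\in G$ the cube $v+\{0,1\}^k$ contains all $k$ colors.*

*Proof.* A *room* is an increasing path of $k+1$ points of $G$ whose steps are the unit vectors $e_1,\dots,e_k$ in some order. A *door* is a set of $k$ points of a room that carries all $k$ colors. Every room lies in a cube, so it suffices to show that there are infinitely many doors.

A room with a door has exactly one repeated color. Thus every room has zero or two doors.

We next count the rooms containing a given door. If the door omits an inner point of a room, it has one double step $e_a+e_b$, which can be split in two ways. Otherwise, its steps are all the unit vectors but one, say $e_a$, and that step can be added at either end. So every door lies in exactly two rooms, with one exception: if coordinate $a$ equals $N$ throughout the door, the step cannot be added at the bottom, and the door lies in one room.

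There is exactly one exceptional door. By the boundary rule its colors are at most $a$, so $a=k$. By the same rule they cannot decrease along the path, so they are $1,\dots,k$ in this order. Hence the $r$th step raises coordinate $r$ from $N$ to $N+1$. The path therefore starts at $(N,\dots,N)$ and has steps $e_1,\dots,e_{k-1}$, and this path is indeed an exceptional door.

If there were finitely many doors, the number of pairs consisting of a room and one of its doors would be even when counted by rooms and odd when counted by doors. $\square$

### 4.2 Choice of the weights

**Lemma 2.** *For any $\delta>0$, there is a positive vector $z$ such that $R_j(z)\le\epsilon+\delta$ for all $j$.*

*Proof.* Choose $N$ so that $\rho=1+1/N$ satisfies $\rho^2\epsilon\le\epsilon+\delta$. Color $G$ by the boundary rule where it applies, and color every other point $z$ by an index $j$ maximizing $R_j(z)$. By Lemma 1, some cube $v+\{0,1\}^k$ with $|v|\ge kN(N+1)$ contains all colors.

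The coordinates of $v$ that exceed $N$ sum to at least $|v|-kN\ge|v|/\rho$. So, by (2), there is an index $i$ with $v_i>N$ and $R_i(v)\le\rho\epsilon$. Let $z$ be a point of the cube with color $i$. Since $z_i>N$, this color did not come from the boundary rule. Since $v\le z\le\rho v$, inequality (3) gives
$$\max_jR_j(z)=R_i(z)\le\rho R_i(v)\le\rho^2\epsilon\le\epsilon+\delta.\qquad\square$$

The main theorem follows. Its second sentence is Theorem 7 of [8].

**Theorem 1.** *For any $\delta>0$, there is a positive $z\in\Delta$ such that $\mathcal L(D_\lambda,h_z,f)\le\epsilon+\delta$ for all $\lambda\in\Delta$. If the losses $L(h_i(x),f(x))$ are at most $M$, then for all sufficiently small $\eta>0$ we also have $\mathcal L(D_\lambda,h_z^\eta,f)\le\epsilon+\delta$ for all $\lambda\in\Delta$.*

*Proof.* Apply Lemma 2 with $\delta/2$ and rescale $z$ to lie in $\Delta$. The first statement follows from (1). For the second, convexity gives
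$$L(h_z^\eta(x),f(x))\le\frac{D_z(x)g_z(x)+\eta MU(x)}{D_z(x)+\eta U(x)}\le g_z(x)+\frac{\eta MU(x)}{D_z(x)}.$$
Since $D_j(x)/D_z(x)\le1/z_j$, we obtain $\mathcal L(D_j,h_z^\eta,f)\le R_j(z)+\eta M/z_j$. For small $\eta$ this is at most $\epsilon+\delta$ for every $j$. $\square$

The same proof applies to densities, with integrals in place of sums.

### 4.3 Fixed point variant

Brouwer's theorem states that a continuous map of a non-empty compact convex subset of $\mathbb R^k$ into itself has a fixed point. If it is taken as given, as in [8], then Section 4.1 can be skipped. Each $R_j$ is continuous on positive vectors, by (3) and scale invariance. We use an unnormalized form of the map in [8, Lemma 2], whose fixed point equation is already the desired bound.

*Second proof of Lemma 2.* Let $c=\epsilon+\delta$ and $\phi_j(z)=1+z_jR_j(z)/c$. By (2), $|\phi(z)|\le k+\epsilon|z|/c$, so $\phi$ maps the set $\{z\colon z_j\ge1\text{ for all }j,\ |z|\le kc/\delta\}$ into itself. At a fixed point, $R_j(z)=c(1-1/z_j)<c$ for all $j$. $\square$

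## 5 Unequal Errors and Arbitrary Target Function

The same argument shows that one rule nearly matches each hypothesis on its own source.

**Corollary 1.** *In Theorem 1, the bound $\epsilon+\delta$ can be replaced by $\sum_j\lambda_j\epsilon_j+\delta$.*

*Proof.* The first proof of Lemma 2 uses only the non-negativity of $R_j$, the bound $\sum_jz_jR_j(z)\le\epsilon|z|$, and (3). The functions $R_j+(\epsilon-\epsilon_j)$ have these three properties. Hence some positive $z$ satisfies $R_j(z)\le\epsilon_j+\delta/2$ for all $j$, and we conclude as in Theorem 1. $\square$

We also recover [8, Corollary 1], by the triangle inequality as in that paper. Call $f'$ *consistent* if $\mathcal L(D_j,h_j,f')\le\epsilon$ for all $j$.

**Corollary 2.** *Suppose that $L$ is symmetric and obeys the triangle inequality. Then either rule $h$ of Theorem 1 satisfies $\mathcal L(D_\lambda,h,f')\le3\epsilon+\delta$ for all $\lambda\in\Delta$ and all consistent $f'$.*

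*Proof.* For each $j$,
$$\mathcal L(D_j,h,f')\le\mathcal L(D_j,h,f)+\mathcal L(D_j,f,h_j)+\mathcal L(D_j,h_j,f')\le3\epsilon+\delta.\qquad\square$$

## 6 Hardness of Finding the Weights

One might hope to replace the parity count by a convex program or a no-regret algorithm. We now show that good weights encode approximate Nash equilibria. The construction was suggested by the encoding of games in Leontief economies [2], where Walras's law plays the part of (2).

Let $B\in[0,1]^{k\times k}$ have zero diagonal and let $0<t\le1/2$. Take $\mathcal X=\{1,\dots,k\}\times\{-1,1\}$, the absolute loss, $f=0$, and
$$D_i(m,s)=\frac{1+stB_{im}}{2k},\qquad h_i(m,s)=1+s\,\mathbf 1_{i=m}.$$
Each $h_i$ has loss $1$ on $D_i$, so we may take $\epsilon=1$ and $M=2$.

**Theorem 2.** *Suppose that $z\in\Delta$ and $\eta\ge0$ satisfy $\mathcal L(D_j,h_z^\eta,f)\le1+t^2/k$ for all $j$. Define $p\in\Delta$ by $p_m=(z_m+\eta/k)/(1+\eta)$. Then $\max_j(Bp)_j\le p^\top Bp+2t$.*

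*Proof.* Let $c_m=\sum_iz_iB_{im}/(1+\eta)$, so that $0\le c_m\le\sum_ip_iB_{im}\le1$. Then $h_z^\eta(m,s)=1+sp_m/(1+stc_m)$, which is non-negative as an average of the $h_i$. Summing over $s$ and $m$ gives
$$\mathcal L(D_j,h_z^\eta,f)=1+\frac tk\sum_mp_m\frac{B_{jm}-c_m}{1-t^2c_m^2}.$$
By assumption, the last sum is at most $t$. Removing its denominators changes it by at most $t^2/(1-t^2)\le t$. Therefore $(Bp)_j\le\sum_mp_mc_m+2t\le p^\top Bp+2t$. $\square$

Now take a two-player game with payoff matrices $A$ and $C$, rescaled to have entries in $[1/2,1]$. Apply Theorem 2 with $t\le1/16$ to the standard symmetrization
$$B=\begin{pmatrix}0&A\\C^\top&0\end{pmatrix}.$$
Write $p=(\alpha a,\beta b)$, where $a,b$ are probability vectors and $\alpha+\beta=1$, and let $V=\max_j(Bp)_j$. Then $1/4\le V\le2\alpha\beta+2t$, so $\alpha\beta\ge1/16$. The sum $\sum_jp_j(V-(Bp)_j)$ has non-negative terms and is at most $2t$. Each player's block of this sum is at least $\alpha\beta$ times that player's best gain from deviating from $(a,b)$. Thus neither player can gain more than $32t$.

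Computing such an approximate equilibrium to inverse polynomial accuracy is PPAD-complete [1]. Hence finding parameters $z,\eta$ with the guarantee of Theorem 1 is PPAD-hard, even when $f$ is known and $1/\delta$ is polynomial in $k$. A proof that produced them in time polynomial in the input size and $1/\delta$ would give a polynomial time algorithm for every problem in PPAD.

## 7 Conclusion

The existence of a combining rule that is good for all mixtures follows from convexity, one cancellation, one comparison of fractions and a parity count. The argument needs neither smoothing nor a bounded loss, and it preserves the individual error of each source up to $\delta$. The reduction from games suggests that the count cannot in general be replaced by an efficient optimization procedure.
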